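\documentclass[11pt]{amsart}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title[A Maximum Principle with a continuum of constraints]{A Maximum Principle for the Sweeping Process with a continuum of smooth constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a Pontryagin Maximum Principle for the free endpoint Mayer problem governed by a perturbed sweeping process in the Hilbert space $L^2(\Omega;H)$, with one moving constraint for each $\omega\in\Omega$. The constraint sets are prox-regular, have uniformly $C^2$ boundaries and move, together with their normals, in a Lipschitz way. Either all of them are convex or the perturbation is pointwise bounded. The perturbation is Lipschitz in the state and G\^ateaux differentiable along the minimizer, and it may couple the components through a noncompact operator. No pointing condition is assumed, and the control set need not be convex or compact. For almost every $\omega$ the adjoint vector has bounded variation in time, and the measure in the adjoint equation satisfies a pointwise sign condition of M-stationarity type. Already for one smooth constraint in $\R^n$, this condition is strictly stronger than the sign condition of recent maximum principles. It is not stable under weak convergence in $L^2(\Omega;H)$, so we do not construct the adjoint vector as a weak limit: we obtain it from a proximal subgradient of the value function of a linearized problem.
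\end{abstract}
\maketitle

\section{Introduction}\label{intro}
The sweeping process was introduced by Moreau \cite{Mor} in a Hilbert space, with a view to continuum mechanics. Its controlled version is the differential inclusion
\begin{equation}\label{SP}
\dot x(t)\in -N_{C(t)}(x(t))+f(t,x(t),u(t)),\qquad x(0)=x_0\in C(0),\qquad u(t)\in U,
\end{equation}
where $N_{C(t)}$ is the normal cone to a moving closed set. Existence and uniqueness for \eqref{SP} do not depend on the dimension (see \cite{ET}). In contrast, all versions of the Maximum Principle for \eqref{SP} that we know of are set in $\R^n$.

This paper is concerned with minimizing a final cost $h(x(T))$ when the state belongs to $X=L^2(\Omega;H)$, $H$ being a Hilbert space, and each of its components is swept by its own smooth set:
\begin{equation}\label{CP}
\dot x(t,\omega)\in -N_{C(t,\omega)}(x(t,\omega))+f(t,x(t),u(t))(\omega),\qquad x(0)=x_0 .
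\end{equation}
The map $f$ acts on the whole function $x(t)\in X$, so the components interact. The parameter $\omega$ may label the points of a body subject to a yield condition, the members of a population in a moving container, or the values of an uncertain datum. If $\Omega$ is a single point, \eqref{CP} is \eqref{SP} with a smooth set. In general the constraint in $X$ has empty interior and a continuum of inequalities may be active at once. We show that every local minimizer admits an adjoint vector $p$ which maximizes the Hamiltonian and, for a.e.\ $\omega$, has bounded variation and solves an adjoint equation containing a measure $\mu_\omega$. Moreover, if $p^N$ denotes the normal component of the left limit of $p$, then
\begin{equation}\label{signintro}
\mu_\omega\ge 0\ \text{ on }\{p^N>0\},\qquad \mu_\omega=0\ \text{ on }\{p^N<0\}.
\end{equation}

Our starting point is the theorem of Arroud and Colombo \cite{AC}, which builds on work of Brokate and Krej\v c\'\i\ \cite{BK}. It treats a compact set with $C^3$ boundary in $\R^n$, assumes that $U$ and $f(x,U)$ are convex and that an inward or outward pointing condition holds along the minimizer, and gives a linearized maximality condition. Pointing conditions were later avoided by exponential penalization \cite{dPFS1,ZNS}. The theory was then extended to endpoint constraints and to finite intersections of smooth sets, under conditions on the Gram matrix of the active gradients \cite{HP,dPFS2,NZ,CZ}, and recently to free final time \cite{BBR}. For the parallel approach through discrete approximations we refer to \cite{CMNP} and its bibliography. The conditions closest to ours are those of de Pinho, Ferreira and Smirnov \cite[Theorem 4.1]{dPFS2} and of Bettiol, Bruneau and Rouot \cite[Theorem 2.1]{BBR}. They include the nonnegativity of the product of the measure with the normal component of $p$. Condition \eqref{signintro} implies this and is strictly stronger (see Section \ref{Ex}).

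Condition \eqref{signintro} is a continuous time form of what is called M-stationarity in programming with complementarity constraints. Such conditions are not convex, and in Lebesgue spaces they are destroyed by weak limits \cite{MW}. This is the main obstacle in infinite dimensions, because penalization only gives weakly convergent adjoint vectors. For instance, the conditions obtained by Wachsmuth \cite{W} for a related model, quasistatic plasticity with hardening, are of weakly stationary type. Harder and Wachsmuth \cite{HW} proved M-stationarity for a class of static problems in Lebesgue spaces by taking convex combinations of multipliers of auxiliary problems. For a scalar sweeping process with a sufficiently rich set of controls, Brokate and Christof \cite{BC1} proved strong stationarity.

We proceed in three steps. First, we linearize \eqref{CP} along the minimizer. The result is a control problem which is positively homogeneous but still nonsmooth. Second, we perturb its dynamics and choose \emph{any} point at which the resulting value function has a proximal subgradient. The perturbation need not tend to zero, so no weak limit is taken. The proximal inequality then splits into one inequality for each $\omega$. Third, we reduce each of these to a scalar statement on running maxima, from which the bounded variation of $p$ and \eqref{signintro} follow.

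Several ingredients have antecedents. Deriving M-stationarity from a linearized problem is a known device in finite dimensions \cite{Ye}. Obtaining adjoint arcs by proximal analysis of a value function goes back to Clarke \cite{Cl}. The directional derivative of the scalar reflection map is computed in \cite{MM,BK2}, and the reduction of a smooth boundary to the scalar formula is in the spirit of \cite{AO}. What we believe to be new is their combination, the splitting argument of Proposition \ref{split}, and the analysis of Section \ref{adjoint}. We do not treat general corners, equality constraints on the endpoint or nondifferentiable $f$, so our theorem does not contain the finite dimensional results of \cite{dPFS2,NZ,CZ,BBR}.

The paper is organized as follows. Section \ref{prelim} collects the tools, and Section \ref{stat} states the assumptions and the theorem. The three steps of the proof occupy Sections \ref{Dynamic} to \ref{adjoint}. Two examples are discussed in Section \ref{Ex}.

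\section{Preliminaries}\label{prelim}
Let $H$ be a real separable Hilbert space, with product $\la\cdot,\cdot\ra$ and norm $|\cdot|$. Let $\Omega$ be a complete probability space such that $L^2(\Omega)$ is separable; integration on $\Omega$ is denoted by $d\omega$. We set
\[
X=L^2(\Omega;H),\qquad \cH=L^2(0,T;H),\qquad \cX=L^2(0,T;X)=L^2(\Omega;\cH).
\]
The product and the norm of $X$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Elements of $\cX$ are regarded as jointly measurable functions of $(t,\omega)$. The letter $c$ denotes constants which may change from line to line. By $N_C(x)$ we mean the proximal normal cone \cite{CLSW}, which is empty if $x\notin C$.

\begin{defn}
A closed set $C\subset H$ is $\rho$-prox-regular if
\begin{equation}\label{prox}
\la\zeta,y-x\ra\le\frac{|\zeta|}{2\rho}\,|y-x|^2\qquad\text{for all }x,y\in C,\ \zeta\in N_C(x).
\end{equation}
The value $\rho=\infty$ stands for convex sets.
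\end{defn}

\begin{prop}\label{basic}
Let $C(t)\subset H$ be nonempty, $\rho$-prox-regular and $\gamma$-Lipschitz in $t\in[0,T]$ for the Hausdorff distance, and let $x_0\in C(0)$. For every $r\in\cH$ the problem $\dot x\in-N_{C(t)}(x)+r$, $x(0)=x_0$, has a unique absolutely continuous solution, and
\begin{equation}\label{react}
|\dot x(t)-r(t)|\le\gamma+|r(t)|\quad\text{a.e.}
\end{equation}
If $x'$ is the solution corresponding to $r'$, then
\begin{equation}\label{lip0}
|x(t)-x'(t)|\le\exp\Big(\frac1{2\rho}\int_0^T(2\gamma+|r|+|r'|)\,d\tau\Big)\int_0^t|r-r'|\,d\tau .
\end{equation}
\end{prop}
The first part is \cite[Proposition 1]{ET}. The estimate \eqref{lip0} follows by differentiating $|x-x'|^2$ and using \eqref{prox}, \eqref{react} and Gronwall's lemma.

Let $Y$ be a Hilbert space and let $F:Y\to\R$ be Lipschitz. A vector $q$ is a \emph{proximal subgradient} of $F$ at $y$ if, for some $K\ge0$,
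\[
F(y+y')\ge F(y)+\la q,y'\ra_Y-K\|y'\|_Y^2\qquad\text{for all }y'\in Y.
\]
Since $F$ is Lipschitz, this is equivalent to the usual local definition.

\begin{prop}\label{BP}
Let $F:Y\to\R$ be Lipschitz.
\begin{itemize}
\item[(a)] $F$ has a proximal subgradient at some point.
\item[(b)] Let $\varepsilon>0$ and suppose that $F(y+y')\ge F(y)+\la q,y'\ra_Y-K\|y'\|^2_Y-\varepsilon$ for all $y'$. Then $F$ has, at some point, a proximal subgradient $q'$ with $\|q'-q\|_Y\le(4K+2)\sqrt{2\varepsilon}$.
\end{itemize}
\end{prop}
\begin{proof}
Part (a) is contained in the density theorem \cite[Theorem 1.3.1]{CLSW}. The Borwein--Preiss principle \cite[Theorem 1.4.2]{CLSW} states that, if $\Psi$ is lower semicontinuous and $\Psi(0)<\inf\Psi+\delta^2$, then there are $y_1,y_2$ with $\|y_1\|_Y<\delta$ and $\|y_2-y_1\|_Y<\delta$ such that $y_2$ minimizes $\Psi+\|\cdot-y_1\|^2_Y$. For (b), apply it with $\delta^2=2\varepsilon$ to $\Psi(y')=F(y+y')-\la q,y'\ra_Y+K\|y'\|_Y^2$. Then $q'=q-2Ky_2-2(y_2-y_1)$ is a proximal subgradient of $F$ at $y+y_2$.
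\end{proof}

Finally, we recall Danskin's formula. If $Q\subset\R$ is compact and nonempty, $\alpha:Q\to\R$ is upper semicontinuous and $\varphi$ is continuous, then
\begin{equation}\label{danskin}
\lim_{s\downarrow0}\frac1s\Big(\max_Q(\alpha+s\varphi)-\max_Q\alpha\Big)=\max\Big\{\varphi(\tau):\tau\in Q,\ \alpha(\tau)=\max_Q\alpha\Big\}.
\end{equation}
Indeed, the quotient lies between the right hand side and $\varphi(\tau_s)$, where $\tau_s$ maximizes $\alpha+s\varphi$, and all cluster points of $\tau_s$ maximize $\alpha$.

\section{Standing assumptions and statement of the main result}\label{stat}
The data satisfy the following conditions, in which no constant depends on $\omega$. The symbol $\nabla$ refers to the state variable.
\begin{itemize}
\item[$(H_1)$:] $C(t,\omega)=\{x\in H:g(t,\omega,x)\le0\}$, where $g$ is measurable in $\omega$ and
\begin{itemize}
\item[$(H_{1.1})$:] $C(t,\omega)$ is nonempty, $\rho$-prox-regular with $0<\rho\le\infty$, and $\gamma$-Lipschitz in $t$;
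\item[$(H_{1.2})$:] $g$ is twice Fr\'echet differentiable in $x$, and $g$, $\nabla g$, $\nabla^2g$ are continuous in $(t,x)$;
\item[$(H_{1.3})$:] $\nabla g$ and $\nabla^2g$ are bounded, $\nabla g$ is Lipschitz in $t$ uniformly in $x$, and $|\nabla g|\ge1$ where $g=0$.
\end{itemize}
\item[$(H_2)$:] $U$ is a separable metric space.
\item[$(H_3)$:] $f:[0,T]\times X\times U\to X$ has the following properties:
\begin{itemize}
\item[$(H_{3.1})$:] $f$ is measurable in $t$, $k$-Lipschitz in $x$ and continuous in $u$;
\item[$(H_{3.2})$:] if $\rho<\infty$, there is $\beta$ such that $|f(t,x,u)(\omega)|\le\beta$ for all $(t,x,u)$ and a.e.\ $\omega$.
\end{itemize}
\end{itemize}
Thus the normal cone is $[0,\infty)\nabla g$ where $g=0$, and $\{0\}$ where $g<0$.

We fix $x_0\in X$ with $x_0(\omega)\in C(0,\omega)$. A control $u:[0,T]\to U$ is \emph{admissible} if it is measurable and $f(\cdot,0,u(\cdot))\in\cX$. It determines a unique $x\in W^{1,2}(0,T;X)$ which satisfies \eqref{CP} for a.e.\ $(t,\omega)$, see Proposition \ref{wellposed}. \emph{Problem $(P)$} is
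\[
\text{minimize }h(x(T))\text{ subject to \eqref{CP}, over all admissible controls.}
\]
We call $(x_*,u_*)$ a \emph{local minimizer} if it is optimal among the pairs for which both $\operatorname{meas}\{t:u(t)\ne u_*(t)\}$ and $\max_t\|x(t)-x_*(t)\|$ are small enough. Differentiability is required only along this pair:
\begin{itemize}
\item[$(H_4)$:] for a.e.\ $t$, $f(t,\cdot,u_*(t))$ has a linear G\^ateaux derivative $A(t)$ at $x_*(t)$;
\item[$(H_5)$:] $h:X\to\R$ is Lipschitz near $x_*(T)$, and the one-sided directional derivative $h'(y)$ of $h$ at $x_*(T)$ exists for all $y\in X$ and is convex in $y$.
\end{itemize}
We set $\partial h(x_*(T))=\{q\in X:(q,y)\le h'(y)\text{ for all }y\}$. If $h$ is differentiable, this is $\{\nabla h(x_*(T))\}$.

Along the minimizer we write $r_*(t)=f(t,x_*(t),u_*(t))$ and
\[
n(t,\omega)=\nabla g(t,\omega,x_*(t,\omega)),\qquad G(t,\omega)=\nabla^2g(t,\omega,x_*(t,\omega)),
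\]
\[
I_\partial(\omega)=\{t\in[0,T]:g(t,\omega,x_*(t,\omega))=0\}.
\]
By \eqref{react}, there is a unique measurable function $\eta$, vanishing for $t\notin I_\partial(\omega)$, such that
\[
\dot x_*=r_*-\eta\,n,\qquad 0\le\eta\le\gamma+|r_*|.
\]
Let $\Sigma(\omega)\subset I_\partial(\omega)$ be the support of the measure $\eta(t,\omega)\,dt$. Nothing is assumed on the structure of these two closed sets.

\begin{thm}\label{main}
Let $(x_*,u_*)$ be a local minimizer of $(P)$ and assume $(H_1)$, \dots, $(H_5)$. Then there exist a measurable function $p:[0,T]\times\Omega\to H$, right continuous and of bounded variation in $t$, with
\begin{equation}\label{integr}
\sup_{t}|p(t,\cdot)|\in L^2(\Omega),\qquad \operatorname{Var}_{[0,T]}p\in L^1(\Omega),
\end{equation}
and finite signed Radon measures $\mu_\omega$ on $(0,T]$ with the following properties, where
\[
p^N(t,\omega):=\la p(t-,\omega),n(t,\omega)\ra,\qquad 0<t\le T .
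\]

\noindent$\bullet$ (adjoint equation) For a.e.\ $\omega$ and all $t\in[0,T]$,
\begin{equation}\label{adj}
p(t,\omega)=p(T,\omega)+\int_t^T\big(A^*p-\eta\,Gp\big)(\tau,\omega)\,d\tau-\int_{(t,T]}n(\tau,\omega)\,d\mu_\omega(\tau).
\end{equation}

\noindent$\bullet$ (transversality condition) $\quad-p(T)\in\partial h(x_*(T))$.

\smallskip
\noindent$\bullet$ (maximality condition) For a.e.\ $t\in[0,T]$,
\begin{equation}\label{PMP}
\big(p(t),f(t,x_*(t),u_*(t))\big)=\max_{u\in U}\big(p(t),f(t,x_*(t),u)\big).
\end{equation}

\noindent$\bullet$ (complementarity conditions) For a.e.\ $\omega$, the measure $\mu_\omega$ is concentrated on $I_\partial(\omega)$ and
\begin{equation}\label{compl}
p^N(t,\omega)=0\qquad\text{for every }t\in\Sigma(\omega)\setminus\{0\}.
\end{equation}

\noindent$\bullet$ (sign condition) For a.e.\ $\omega$, in the sense of restrictions of measures,
\begin{equation}\label{sign}
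\mu_\omega\ge0\ \text{ on }\{t:p^N(t,\omega)>0\},\qquad\mu_\omega=0\ \text{ on }\{t:p^N(t,\omega)<0\}.
\end{equation}
\end{thm}

\begin{rem}
By \eqref{adj}, $p$ can jump only at contact times and only in the normal direction. Read backwards in time, \eqref{sign} says that at a jump a positive normal component is multiplied by a factor in $[0,1)$, while a negative one is set to zero. By \eqref{compl} and right continuity, $p(\cdot,\omega)$ is continuous at each $t\in(0,T)$ which is a limit of points of $\Sigma(\omega)$ from the right. This is the general form of the continuity at the entry time proved in \cite{AC}.
\end{rem}

\begin{rem}
Let $\Omega$ be a point, $H=\R^n$, and let $g$ coincide with the signed distance near $\partial C(t)$. Then \eqref{adj} is the adjoint equation of \cite[Theorem 3.1]{AC}. If $U$ is convex and $f$ is differentiable in $u$, \eqref{PMP} implies the maximality condition stated there. The pointing conditions and all convexity and compactness assumptions are removed. On the other hand, we require the smoothness of the boundary to be uniform in time and the normal to be Lipschitz in time. This is not listed among the hypotheses of \cite{AC}, although the proof there also differentiates the normal with respect to time.
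\end{rem}

\begin{rem}\label{ineq}
Constraints $h_i(x(T))\le0$, $1\le i\le l$, can be added to the problem of minimizing $h_0(x(T))$, provided $h_0,\dots,h_l$ are Lipschitz near $x_*(T)$ and G\^ateaux differentiable there. Indeed, $(x_*,u_*)$ is then a local minimizer of $(P)$ for $h=\max\{h_0-h_0(x_*(T)),h_1,\dots,h_l\}$, which satisfies $(H_5)$. The transversality condition becomes $-p(T)=\sum_i\lambda_i\nabla h_i(x_*(T))$, with $\lambda_i\ge0$, $\sum_i\lambda_i=1$ and $\lambda_ih_i(x_*(T))=0$ for $i\ge1$.
\end{rem}

The vector $p$ is constructed in Section \ref{LCP}, where transversality and maximality are proved. The remaining properties are established in Section \ref{adjoint}.

\section{Results on the sweeping process and its linearization}\label{Dynamic}
For $r\in\cH$, let $S_\omega(r)$ be the solution given by Proposition \ref{basic} for the set $C(\cdot,\omega)$ and the initial point $x_0(\omega)$. Call $r$ \emph{tame} if $\rho=\infty$ or $\int_0^T|r|\,dt\le\beta T+1$. By \eqref{lip0} there is $L\ge 1$, independent of $\omega$, such that
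\begin{equation}\label{lip}
|S_\omega(r)(t)-S_\omega(r')(t)|\le L\int_0^t|r-r'|\,d\tau\qquad\text{for all tame }r,r'.
\end{equation}

The map $S_\omega:\cH\to C([0,T];H)$ is continuous by \eqref{lip0}. For fixed $r$ it is measurable in $\omega$. To see this, consider the set of all $(\omega,\dot x,\vartheta)\in\Omega\times\cH\times L^2(0,T)$ such that $x(t)=x_0(\omega)+\int_0^t\dot x$ satisfies
\[
\dot x=r-\vartheta\nabla g(\cdot,\omega,x),\qquad\vartheta\ge0,\qquad g(\cdot,\omega,x)\le0,\qquad\vartheta\,g(\cdot,\omega,x)=0.
\]
This set is product measurable and has exactly one point above each $\omega$, so the measurable selection theorem applies. Consequently, for $r\in\cX$ the formula $S[r](t,\omega)=S_\omega(r(\cdot,\omega))(t)$ defines a measurable function. It belongs to $W^{1,2}(0,T;X)$ by \eqref{react}.

\begin{prop}\label{wellposed}
Let $u_0,\dots,u_l$ be admissible and let $\bar f(t,x)=\sum_i\theta_if(t,x,u_i(t))$, where $\theta_i\ge0$ and $\sum_i\theta_i=1$. Then \eqref{CP}, with $\bar f$ in place of $f$, has a unique solution $\bar x$. Moreover, there are admissible controls $u^j$, with $\operatorname{meas}\{u^j\ne u_0\}\le(1-\theta_0)T$, whose trajectories converge to $\bar x$ in $C([0,T];X)$.
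\end{prop}
\begin{proof}
Let $\cX_0=\cX$ if $\rho=\infty$, and $\cX_0=\{r\in\cX:|r|\le\beta\text{ a.e.}\}$ otherwise. The solutions are the functions $S[r]$, where $r$ is a fixed point of the map $\Gamma r=\bar f(\cdot,S[r])$ of $\cX_0$ into itself. By \eqref{lip} and Minkowski's inequality,
\[
\|\Gamma r(t)-\Gamma r'(t)\|\le kL\int_0^t\|r-r'\|\,d\tau .
\]
Hence an iterate of $\Gamma$ is a contraction, which proves the first statement.

Divide $[0,T]$ into $j$ equal intervals, and each of them into consecutive parts of relative lengths $\theta_0,\dots,\theta_l$. Let $u^j=u_i$ on the parts of index $i$, and let $x^j$ be its trajectory. The functions
\[
Q_j(t)=\int_0^t\big(f(\tau,\bar x,u^j)-\bar f(\tau,\bar x)\big)\,d\tau
\]
tend to zero in $C([0,T];X)$, as one sees by approximating each $f(\cdot,\bar x,u_i)$ in $L^1(0,T;X)$ with step functions. Consider the normal vectors $\zeta^j=f(\cdot,x^j,u^j)-\dot x^j$ and $\bar\zeta=\bar f(\cdot,\bar x)-\dot{\bar x}$, and set $\Delta=x^j-\bar x-Q_j$. Then
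\[
\dot\Delta=f(\cdot,x^j,u^j)-f(\cdot,\bar x,u^j)-(\zeta^j-\bar\zeta).
\]
By \eqref{prox}, \eqref{react} and $(H_{3.2})$ we have $-(\zeta^j-\bar\zeta,x^j-\bar x)\le c\|x^j-\bar x\|^2$. Therefore
\[
\frac12\frac d{dt}\|\Delta\|^2\le c\|\Delta\|^2+c\|Q_j\|^2+\|Q_j\|\big(\|\zeta^j\|+\|\bar\zeta\|\big).
\]
Since $\|\zeta^j\|\le\gamma+\max_i\|f(\cdot,\bar x,u_i)\|+k\|\Delta\|+k\|Q_j\|$, Gronwall's lemma shows that $\Delta\to0$ uniformly.
\end{proof}

We now differentiate $S_\omega$ at $r_*(\cdot,\omega)$. Fix $\omega$, outside a null set, and omit it from the notation. By $(H_{1.3})$ and \eqref{react},
\begin{equation}\label{ndot}
n\in W^{1,2}(0,T;H),\qquad|\dot n|+\eta\le c\,(1+|r_*|),
\end{equation}
with $c$ independent of $\omega$. Set
\[
\nu=\frac n{\max\{|n|^2,1/4\}},\qquad\ell(t)=\int_0^t\eta\,d\tau,\qquad E(t)=\{\tau\in I_\partial\cup\{0\}:\tau\le t,\ \ell(\tau)=\ell(t)\}.
\]
Then $\nu\in W^{1,2}(0,T;H)$ and $\la\nu,n\ra=1$ on $I_\partial$. The set $E(t)$ is compact, and it contains the first time at which $\ell$ takes the value $\ell(t)$. For a continuous scalar function $\varphi$ with $\varphi(0)=0$ we define
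\[
\Lambda\varphi(t)=\max_{\tau\in E(t)}\varphi(\tau).
\]

\begin{prop}\label{diff}
For every $r\in\cH$ the system
\begin{equation}\label{tang}
\dot z=r-\eta\,Gy+\lambda\dot n,\qquad z(0)=0,\qquad\lambda=\Lambda\la\nu,z\ra,\qquad y=z-\lambda n
\end{equation}
has a unique solution with $z\in W^{1,2}(0,T;H)$. Setting $D_\omega r:=y$, we have
\[
\lim_{s\downarrow0}\frac{S_\omega(r_*+sr)(t)-x_*(t)}s=(D_\omega r)(t)\qquad\text{for every }t\in[0,T].
\]
\end{prop}
\begin{proof}
Let $J=\{0\}\cup\{t:|n(t)|\ge1/2\}$. Define $\alpha(0)=0$ and $\alpha=\ell+g(\cdot,x_*)/|n|^2$ on $J\setminus\{0\}$. This function is upper semicontinuous on $J$. Its maximum over $J\cap[0,t]$ equals $\ell(t)$ and is attained exactly on $E(t)$. For $s>0$ put
\[
\Lambda_s\varphi(t)=\frac1s\Big(\max_{J\cap[0,t]}(\alpha+s\varphi)-\ell(t)\Big).
\]
By \eqref{danskin}, $\Lambda_s\varphi\to\Lambda\varphi$ pointwise; in particular $\Lambda\varphi$ is a Borel function. Moreover $\Lambda_s0=0$ and
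\begin{equation}\label{nonexp}
|\Lambda_s\varphi(t)-\Lambda_s\varphi'(t)|\le\max_{[0,t]}|\varphi-\varphi'|.
\end{equation}
The same holds for $\Lambda$. Since $\eta$ and $\dot n$ are square integrable, Picard's iteration gives existence and uniqueness for \eqref{tang}.

Let $x_s=S_\omega(r_*+sr)$, where $s\le 1$ is so small that $r_*+sr$ is tame. Write $\dot x_s=r_*+sr-\eta_s\nabla g(\cdot,x_s)$, where $\eta_s$ vanishes if $g(\cdot,x_s)<0$ and $0\le\eta_s\le\gamma+|r_*|+|r|$. Set
\[
\ell_s(t)=\int_0^t\eta_s\,d\tau,\qquad y_s=\frac{x_s-x_*}s,\qquad\lambda_s=\frac{\ell_s-\ell}s,\qquad z_s=y_s+\lambda_sn .
\]
The functions $y_s$ are uniformly bounded by \eqref{lip}. Subtracting the equations of $x_s$ and $x_*$, we get
\begin{equation}\label{zs}
\dot z_s=r-\eta_sG_sy_s+\lambda_s\dot n,\qquad G_s(t)=\int_0^1\nabla^2g\big(t,x_*(t)+\theta sy_s(t)\big)\,d\theta .
\end{equation}
Here $G_s\to G$ uniformly, since $\nabla^2g$ is continuous and the graph of $x_*$ is compact.

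For small $s$ the set $\{t:g(t,x_s(t))=0\}$ is contained in $J$, by $(H_{1.3})$. Define $\alpha_s(0)=0$ and $\alpha_s=\ell_s+g(\cdot,x_s)/|n|^2$ on $J\setminus\{0\}$. As for $\alpha$, the maximum of $\alpha_s$ over $J\cap[0,t]$ is $\ell_s(t)$. Taylor's formula gives $\alpha_s=\alpha+s\la\nu,z_s\ra+O(s^2)$ uniformly on $J$. Hence
\begin{equation}\label{lams}
\lambda_s=\Lambda_s\la\nu,z_s\ra+O(s)\qquad\text{uniformly on }[0,T].
\end{equation}
By \eqref{nonexp}--\eqref{lams} and Gronwall's lemma, $z_s$ and $\lambda_s$ are uniformly bounded. Thus $\ell_s\to\ell$ uniformly. Since $\eta_s$ is bounded in $L^2$, approximating $Gy$ in $\cH$ by step functions gives
\[
\max_t\Big|\int_0^t(\eta_sG_s-\eta\,G)\,y\,d\tau\Big|\to0 .
\]
Let $Z_s(t)=\max_{[0,t]}|z_s-z|$. By \eqref{nonexp} and \eqref{lams},
\[
|\lambda_s-\lambda|+|y_s-y|\le cZ_s+\delta_s,\qquad\delta_s=c\,\big|\Lambda_s\la\nu,z\ra-\Lambda\la\nu,z\ra\big|+cs,
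\]
and $\delta_s\to0$ boundedly at every point. Comparing \eqref{zs} with \eqref{tang}, we obtain
\[
Z_s(t)\le o(1)+c\int_0^t(1+|r_*|+|r|)(Z_s+\delta_s)\,d\tau .
\]
Gronwall's lemma gives $Z_s(T)\to0$, and so $y_s(t)\to y(t)$ for all $t$.
\end{proof}

Passing to the limit in \eqref{lip}, we see that $D_\omega0=0$ and
\begin{equation}\label{lipD}
|(D_\omega r)(t)-(D_\omega r')(t)|\le L\int_0^t|r-r'|\,d\tau\qquad\text{for all }r,r'\in\cH .
\end{equation}
For $r\in\cX$ we set $D[r](t,\omega)=(D_\omega r(\cdot,\omega))(t)$. This function is measurable, being a pointwise limit of difference quotients of $S$. It satisfies \eqref{lipD} with the norm of $X$ in place of that of $H$.

\section{The Linearized Control Problem}\label{LCP}
The operators $A(t)$ have norm at most $k$. They are strongly measurable in $t$, and so are their adjoints, since $X$ is separable. By \eqref{lipD} and the contraction argument of Proposition \ref{wellposed}, for every $w\in\cX$ the equation
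\begin{equation}\label{lin}
r=A\,D[r]+w
\end{equation}
has a unique solution $r\in\cX$. We set $Y(w)=D[r](T)$. By Gronwall's lemma the map $Y:\cX\to X$ is Lipschitz, and $Y(0)=0$. Let $\cV\subset\cX$ be the convex cone of all finite sums
\begin{equation}\label{var}
v=\sum_{i=1}^lc_i\big(f(\cdot,x_*,u_i)-f(\cdot,x_*,u_*)\big),\qquad c_i\ge0,\quad u_i\text{ admissible}.
\end{equation}

\begin{prop}\label{first}
For every $v\in\cV$ we have $h'(Y(v))\ge0$.
\end{prop}
\begin{proof}
Let $v$ be as in \eqref{var}. For small $s>0$ let $x_s$ be the solution of \eqref{CP} with right hand side
\[
f_s(t,x)=f(t,x,u_*(t))+s\sum_ic_i\big(f(t,x,u_i(t))-f(t,x,u_*(t))\big),
\]
given by Proposition \ref{wellposed}. Put $y_s=(x_s-x_*)/s$ and $r_s=(f_s(\cdot,x_s)-r_*)/s$. Let $r$ solve \eqref{lin} with $w=v$, and let $y=D[r]$. We claim that $y_s(t)\to y(t)$ in $X$, boundedly, for every $t$.

Let $\Omega_s=\{\omega:s\int_0^T|r(t,\omega)|\,dt\le1\}$ and $\tilde y_s=(S[r_*+s\mathbf 1_{\Omega_s}r]-x_*)/s$. The inputs $r_*+s\mathbf 1_{\Omega_s}r$ and $r_*+sr_s$ are tame for a.e.\ $\omega$. In particular $|\tilde y_s(t,\omega)|\le L\int_0^T|r(\tau,\omega)|\,d\tau$. By Proposition \ref{diff} and dominated convergence, $\tilde y_s(t)\to y(t)$ in $X$, boundedly, for every $t$. By \eqref{lip},
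\[
\|y_s(t)-\tilde y_s(t)\|\le L\int_0^t\|r_s-r\|\,d\tau+L\int_0^T\|\mathbf 1_{\Omega\setminus\Omega_s}r\|\,d\tau,
\]
and the last integral tends to zero. Finally, $(H_{3.1})$ gives
\[
\|r_s-r\|\le k\|y_s-y\|+\Big\|\frac{f(\cdot,x_*+sy,u_*)-r_*}s-Ay\Big\|+cs\big(\|y_s-y\|+\|y\|\big).
\]
The middle term is bounded and tends to zero for a.e.\ $t$, by $(H_4)$. The claim follows from Gronwall's lemma.

In particular $x_s\to x_*$ uniformly. By the second part of Proposition \ref{wellposed}, with $u_0=u_*$, local optimality implies $h(x_s(T))\ge h(x_*(T))$ for small $s$. We divide by $s$ and use $(H_5)$.
\end{proof}

The next proposition selects the adjoint vector and removes the coupling between different values of $\omega$.

\begin{prop}\label{split}
There exist $p\in\cX$, $p_T\in X$ and $K\ge0$ such that $-p_T\in\partial h(x_*(T))$, \eqref{PMP} holds, and the functionals
\[
\cL_\omega(r)=\int_0^T\Big(\la p(t,\omega),r(t)\ra-\la(A^*p)(t,\omega),(D_\omega r)(t)\ra\Big)dt-\la p_T(\omega),(D_\omega r)(T)\ra,\qquad r\in\cH,
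\]
have the following property. For a.e.\ $\omega$ there are $r_j\in\cH$ and positive numbers $\varepsilon_j\to0$ such that
\begin{equation}\label{crit}
\cL_\omega(r_j+r)\ge\cL_\omega(r_j)-K\|r\|_\cH^2-\varepsilon_j\qquad\text{for all }r\in\cH .
\end{equation}
\end{prop}
\begin{proof}
Consider the value function
\[
\Phi(w,e)=\inf_{v\in\cV}h'\big(Y(v+w)+e\big),\qquad(w,e)\in\cX\times X .
\]
It is an infimum of functions with a common Lipschitz constant, and $\Phi(0,0)=0$ by Proposition \ref{first}. Hence it is finite and Lipschitz. By Proposition \ref{BP}(a) it has a proximal subgradient $(-p,-p_T)$ at some point $(w_0,e_0)$. Thus, for some $K_0$ and all $(w,e)$,
\begin{equation}\label{proxPhi}
\Phi(w_0+w,e_0+e)-\Phi(w_0,e_0)\ge-\int_0^T(p,w)\,dt-(p_T,e)-K_0\big(\|w\|_\cX^2+\|e\|^2\big).
\end{equation}

Since $h'$ is sublinear, $\Phi(w_0,e_0+se)\le\Phi(w_0,e_0)+sh'(e)$ for $s>0$. Letting $s\downarrow0$ in \eqref{proxPhi}, we get $-p_T\in\partial h(x_*(T))$. Since $\cV$ is a convex cone, $\Phi(w_0-sv,e_0)\le\Phi(w_0,e_0)$ for $v\in\cV$, and in the same way $\int_0^T(p,v)\,dt\le0$. We use this for controls equal to a constant $u\in U$ on an arbitrary measurable set where $f(\cdot,0,u)$ is bounded, and equal to $u_*$ elsewhere. It follows that $(p(t),f(t,x_*(t),u)-r_*(t))\le0$ for a.e.\ $t$. Letting $u$ range over a countable dense subset of $U$ gives \eqref{PMP}.

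Now choose $v_j\in\cV$ with $h'(Y(v_j+w_0)+e_0)\le\Phi(w_0,e_0)+2^{-j}$, and let $r_j\in\cX$ solve \eqref{lin} with $w=v_j+w_0$. Given $r\in\cX$, put
\[
d=D[r_j+r]-D[r_j],\qquad w=r-Ad,\qquad e=-d(T).
\]
Then $r_j+r$ solves \eqref{lin} with datum $v_j+w_0+w$, so that $Y(v_j+w_0+w)+e=Y(v_j+w_0)$. Hence the left hand side of \eqref{proxPhi} is at most $2^{-j}$. By \eqref{lipD}, $\|w\|_\cX+\|e\|\le c\|r\|_\cX$ with $c$ independent of $j$. So \eqref{proxPhi} yields a constant $K$ such that, for all $j$ and all $r\in\cX$,
\begin{equation}\label{integrated}
\int_\Omega\Big(\cL_\omega\big(r_j(\omega)\big)-\cL_\omega\big(r_j(\omega)+r(\omega)\big)-K\|r(\omega)\|_\cH^2\Big)\,d\omega\le2^{-j}.
\end{equation}
Let $\{r^i\}_{i\ge1}$ be dense in $\cH$, with $r^1=0$, and define
\[
\varepsilon_j(\omega)=\sup_{i\ge1}\Big(\cL_\omega\big(r_j(\omega)\big)-\cL_\omega\big(r_j(\omega)+r^i\big)-K\|r^i\|_\cH^2\Big)\ge0 .
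\]
Apply \eqref{integrated} to a simple function $r(\omega)$ which realizes the maximum over $i\le i_0$, and let $i_0\to\infty$. By monotone convergence, $\int_\Omega\varepsilon_j\,d\omega\le2^{-j}$. Hence $\varepsilon_j(\omega)\to0$ for a.e.\ $\omega$. Since $\cL_\omega$ is continuous, \eqref{crit} holds with $r_j(\omega)$ and $\varepsilon_j(\omega)+1/j$.
\end{proof}

Observe that the points $r_j$ need not converge, or even be bounded. What matters is that $p$ does not depend on $j$.

\section{Estimates and sign conditions for the adjoint vector}\label{adjoint}
We fix $\omega$ such that \eqref{crit} holds and omit it from the notation. Thus $p$ and $a:=(A^*p)(\cdot,\omega)$ are given elements of $\cH$, and $p_T\in H$.

\subsection{Estimates}
\begin{lem}\label{sup}
We have $|p(t)|\le c_0:=L\big(|p_T|+\int_0^T|a|\,d\tau\big)$ for a.e.\ $t$.
\end{lem}
\begin{proof}
By \eqref{crit} and \eqref{lipD}, letting $j\to\infty$,
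\[
\int_0^T\la p,r\ra\,dt+c_0\int_0^T|r|\,dt+K\|r\|_\cH^2\ge0\qquad\text{for all }r\in\cH .
\]
Replacing $r$ with $\pm sr$ and letting $s\downarrow0$, we get $|\int_0^T\la p,r\ra\,dt|\le c_0\int_0^T|r|\,dt$.
\end{proof}

We now take the function $z$ of \eqref{tang} as the independent variable. Let $W$ be the space of all $z\in W^{1,2}(0,T;H)$ with $z(0)=0$, normed by $\|\dot z\|_\cH$, and let $W_1$ be the analogous space of scalar functions. For $z\in W$, define $\lambda$ and $y$ as in \eqref{tang} and set
\[
r(z)=\dot z+\eta\,Gy-\lambda\dot n .
\]
The map $z\mapsto r(z)$ is Lipschitz from $W$ to $\cH$. By Proposition \ref{diff} it is onto and $D_\omega r(z)=z-\lambda n$. Substituting into $\cL$ and using the symmetry of $G$, we find
\begin{equation}\label{decomp}
\cL(r(z))=P(z)+F(\la\nu,z\ra).
\end{equation}
Here $P$ is the linear functional
\[
P(z)=\int_0^T\big(\la p,\dot z\ra-\la a-\eta\,Gp,z\ra\big)\,dt-\la p_T,z(T)\ra,
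\]
and $F:W_1\to\R$ is given by
\[
F(\varphi)=\int_{[0,T]}\Lambda\varphi\,d\pi,\qquad\pi=b\,dt+\la p_T,n(T)\ra\,\delta_T,\qquad b=\la a-\eta\,Gp,n\ra-\la p,\dot n\ra .
\]
The signed measure $\pi$ is finite and has no atoms in $[0,T)$. Let $\|\pi\|_{TV}$ be its total variation. By the definition of $\Lambda$,
\begin{equation}\label{lipF}
|F(\varphi)-F(\varphi')|\le\|\pi\|_{TV}\max_{I_\partial}|\varphi-\varphi'|,
\end{equation}
a maximum over the empty set being zero. Let $z_j\in W$ satisfy $r(z_j)=r_j$, and let $\varphi_j=\la\nu,z_j\ra$. By \eqref{crit} and \eqref{decomp} there is $K_1$, independent of $j$, such that
\begin{equation}\label{critz}
P(z)+F(\varphi_j+\la\nu,z\ra)\ge F(\varphi_j)-K_1\|z\|_W^2-\varepsilon_j\qquad\text{for all }z\in W .
\end{equation}

\begin{prop}\label{eqp}
There is a signed measure $m$ on $I_\partial\setminus\{0\}$, with $\|m\|_{TV}\le\|\pi\|_{TV}$, such that $P(z)=-\int\la\nu,z\ra\,dm$ for all $z\in W$. Setting $\mu=|n|^{-2}m$, we have for a.e.\ $t$
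\begin{equation}\label{adjloc}
p(t)=p_T+\int_t^T(a-\eta\,Gp)\,d\tau-\int_{(t,T]}n\,d\mu .
\end{equation}
\end{prop}
\begin{proof}
We use \eqref{lipF} in \eqref{critz}, let $j\to\infty$, and rescale $z$ as in Lemma \ref{sup}. This gives
\[
|P(z)|\le\|\pi\|_{TV}\max_{I_\partial}|\la\nu,z\ra| .
\]
The Hahn--Banach and Riesz theorems yield a measure $m$ on $I_\partial$ which represents $P$ as stated. An atom at $0$ can be discarded, because $z(0)=0$. Thus $P(z)+\int\la n,z\ra\,d\mu=0$ for all $z\in W$. Writing $z(t)=\int_0^t\dot z\,d\tau$ and using Fubini's theorem, we see that the difference of the two sides of \eqref{adjloc} is orthogonal to every $\dot z\in\cH$.
\end{proof}

From now on $p$ is defined for every $t\in[0,T]$ by \eqref{adjloc}. It is right continuous, it has bounded variation, and $p(T)=p_T$. By Lemma \ref{sup} and \eqref{ndot},
\begin{equation}\label{varp}
\sup_t|p(t)|\le c_0,\qquad\operatorname{Var}_{[0,T]}p\le c\,c_0\Big(1+\int_0^T|r_*|\,dt\Big),
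\end{equation}
with $c$ independent of $\omega$. The product rule gives $d\la p,n\ra=-b\,dt+dm$ on $(0,T]$. Hence, in terms of the continuous function $B(t)=\pi([t,T])$,
\begin{equation}\label{pN}
p^N(t)=B(t)-m([t,T]),\qquad\la p(t),n(t)\ra=B(t)-m((t,T]),\qquad 0<t\le T .
\end{equation}

\subsection{Subgradients of the running maximum}
For $0<s\le t\le T$, let $B_-$ and $B_+$ be the minimum and the maximum of $B$ on $[s,t]$. We consider the following two properties of a finite signed measure $m'$ on $(0,T]$:
\begin{gather}
m'([s,t])=0\qquad\text{or}\qquad\min\big\{m'((t,T]),B_-\big\}\le m'([s,T])\le B_+\,;\label{alt1}\\
\text{if }\ell(s)<\ell(t),\text{ then }\ B_-\le m'([s,T])\le B_+\,.\label{alt2}
\end{gather}
We regard subgradients of $F$ as elements of the dual space $W_1^*$.

\begin{lem}\label{scalar}
Every proximal subgradient of $F$, at any point $\varphi\in W_1$, is given by a finite signed measure $m'$ on $(0,T]$ which satisfies \eqref{alt1} and \eqref{alt2} for all $0<s\le t\le T$.
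\end{lem}
\begin{proof}
By \eqref{lipF} the subgradient is bounded for the supremum norm, so it is given by a measure $m'$. Let $R(t)$ be the compact set of maximizers of $\varphi$ on $E(t)$. By \eqref{danskin} and dominated convergence,
\[
\int\psi\,dm'\le\int_{[0,T]}\max_{R(t')}\psi\;d\pi(t')\qquad\text{for all }\psi\in W_1 .
\]
Let $Q\subset(0,T]$ be a compact interval. We take $\psi=\pm(1-i\operatorname{dist}(\cdot,Q))^+$ and let $i\to\infty$. Since each $R(t')$ is compact, we obtain
\begin{equation}\label{sandwich}
\pi\big(\{t':R(t')\subset Q\}\big)\le m'(Q)\le\pi\big(\{t':R(t')\cap Q\ne\emptyset\}\big).
\end{equation}

Suppose that $\tau\in R(t)$ and $\tau\le t'\le t$. Then $\ell$ is constant on $[\tau,t]$, so $E(t')=E(t)\cap[0,t']$, and this set contains $\tau$. Therefore
\begin{equation}\label{nested}
R(t')=R(t)\cap[0,t'].
\end{equation}
Put $\tau_-(t)=\min R(t)$ and $\tau_+(t)=\max R(t)$. For $t'<t$, either \eqref{nested} holds or $R(t)\subset(t',t]$. Hence $\tau_-$ and $\tau_+$ are nondecreasing. By \eqref{nested} we also have $\tau_+(\tau)=\tau$ for all $\tau\in R(t)$, and $\tau_-(\tau)=\tau$ for $\tau=\tau_-(t)$.

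Fix $0<s\le t\le T$. With $Q=[s,T]$, \eqref{sandwich} reads
\[
\pi(\{\tau_-\ge s\})\le m'([s,T])\le\pi(\{\tau_+\ge s\}).
\]
If one of the sets $\{\tau_\pm\ge s\}$ contains $t$, it is an interval $[\theta,T]$ with $s\le\theta\le t$, or an interval $(\theta,T]$ with $s\le\theta<t$. In both cases its measure is $B(\theta)\in[B_-,B_+]$. Thus
\begin{equation}\label{imp1}
\tau_-(t)\ge s\ \Rightarrow\ m'([s,T])\ge B_-,\qquad\quad\tau_+(t)\ge s\ \Rightarrow\ m'([s,T])\le B_+ .
\end{equation}
Next we take $Q=[s,t]$. If some $R(t')$ is contained in $Q$, then $\tau=\tau_-(t')\in Q$ and $\tau_-(t)\ge\tau_-(\tau)=\tau\ge s$. If some $R(t')$ contains a point $\tau\in Q$, then $\tau_+(t)\ge\tau_+(\tau)=\tau\ge s$. So \eqref{sandwich} gives
\begin{equation}\label{imp2}
\tau_-(t)<s\ \Rightarrow\ m'([s,t])\ge0,\qquad\quad\tau_+(t)<s\ \Rightarrow\ m'([s,t])=0 .
\end{equation}
If $\tau_+(t)<s$, the first alternative in \eqref{alt1} holds. If $\tau_+(t)\ge s$, then $m'([s,T])\le B_+$. The lower bound in \eqref{alt1} follows from \eqref{imp1} when $\tau_-(t)\ge s$, and from \eqref{imp2} when $\tau_-(t)<s$. Finally, if $\ell(s)<\ell(t)$ then $R(t)\subset E(t)\subset(s,t]$, and \eqref{imp1} gives \eqref{alt2}.
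\end{proof}

\subsection{Passing to the limit}
\begin{prop}\label{condp}
The function $p$ and the measure $\mu$ satisfy \eqref{compl} and \eqref{sign}.
\end{prop}
\begin{proof}
We choose $z=\psi n$ in \eqref{critz}, with $\psi\in W_1$. Since $\la\nu,z\ra=\psi$ on $I_\partial\cup\{0\}$, we obtain
\[
F(\varphi_j+\psi)\ge F(\varphi_j)+\int\psi\,dm-K_2\|\psi\|_{W_1}^2-\varepsilon_j,
\]
with $K_2$ independent of $j$. By Proposition \ref{BP}(b), $m$ is the strong limit in $W_1^*$ of proximal subgradients $m_j$ of $F$. They are measures, by Lemma \ref{scalar}. The identity $\int\psi\,dm_j=\int_0^T\dot\psi(t)\,m_j([t,T])\,dt$ shows that $m_j([\cdot,T])\to m([\cdot,T])$ in $L^2(0,T)$. Along a subsequence the convergence holds on a set $\mathcal T$ of full measure, from which we remove the atoms of $m$ and of all $m_j$.

The properties \eqref{alt1} and \eqref{alt2} are closed conditions on the numbers $m'([s,T])$, $m'((t,T])$, $B_-$ and $B_+$. Hence $m$ satisfies them for $s\in\mathcal T$ and $t\in\mathcal T\cup\{T\}$. Approximating $s$ from the left, and $t<T$ from the right, we see that $m$ satisfies them for all $0<s\le t\le T$.

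Let $t_0\in\Sigma\setminus\{0\}$. Then $\ell(s)<\ell(t)$ whenever $s<t_0<t$, or $s<t_0=t=T$. Letting $s,t\to t_0$ in \eqref{alt2}, we get $m([t_0,T])=B(t_0)$. By \eqref{pN}, this is \eqref{compl}.

Now let $t_0\in(0,T]$ be arbitrary and set $\xi=\la p(t_0),n(t_0)\ra$. By \eqref{pN}, property \eqref{alt1} with $s=t=t_0$ reads
\begin{equation}\label{jump}
p^N(t_0)=\xi\qquad\text{or}\qquad0\le p^N(t_0)\le\max\{\xi,0\}.
\end{equation}
If $s\le t$ are close to $t_0$, then $B_-$ and $B_+$ are close to $B(t_0)$. Moreover, each of $m([s,T])$ and $m((t,T])$ is close to one of the two numbers $B(t_0)-p^N(t_0)$ and $B(t_0)-\xi$.

Assume $p^N(t_0)>0$. Then $\xi>0$ by \eqref{jump}, so $m((t,T])<B_-$ for all $s\le t$ near $t_0$. In this case both alternatives in \eqref{alt1} give $m([s,t])\ge0$. Thus $m\ge0$ in a neighborhood of $t_0$ in $(0,T]$.

Assume $p^N(t_0)<0$. Then $\xi=p^N(t_0)$ by \eqref{jump}, so $m([s,T])>B_+$ for all $s\le t$ near $t_0$. Only the first alternative in \eqref{alt1} is possible, and $m=0$ in a neighborhood of $t_0$.

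Each of the sets in \eqref{sign} is covered by countably many such neighborhoods. Since $\mu=|n|^{-2}m$, \eqref{sign} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $p$ and $p_T$ be given by Proposition \ref{split}. For a.e.\ $\omega$ we replace $p(\cdot,\omega)$ by its representative \eqref{adjloc}, and we set $p=0$, $\mu_\omega=0$ for the remaining $\omega$. The new function is jointly measurable, because $p(T)=p_T$ and $p(t,\omega)=\lim_{i\to\infty}i\int_t^{t+1/i}p(\tau,\omega)\,d\tau$ for $t<T$. It is the same element of $\cX$, so the transversality and maximality conditions hold. Proposition \ref{eqp} gives \eqref{adj} and shows that $\mu_\omega$ is concentrated on $I_\partial(\omega)$. Proposition \ref{condp} gives \eqref{compl} and \eqref{sign}. Finally, $c_0$ and $\int_0^T|r_*|\,dt$ are square integrable functions of $\omega$, so \eqref{varp} implies \eqref{integr}.
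\end{proof}

\section{Two examples}\label{Ex}
The first example tests the sign condition. The second one is a model with a noncompact coupling.

\subsection{Example 1}
Let $\Omega$ be either a point or the interval $(0,1)$. Let $H=\R^2\ni(x^1,x^2)$, $g=x^1$, $T=1$, $x_0=(-1,-1)$, and
\[
U=\{u\in L^2(\Omega):0\le u\le2\},\qquad f=(u,u),\qquad h(x)=\kappa\int_\Omega(x^2-2x^1)\,d\omega,\qquad\kappa=\pm1 .
\]
Setting $q(\omega)=\int_0^1u(t)(\omega)\,dt-1$, we have $x^2(1)=q$ and $x^1(1)=\min\{q,0\}$. The cost is therefore $\kappa\int_\Omega|q|\,d\omega$.

We examine the control $u\equiv1$, for which $I_\partial=\{1\}$ and $\eta=0$. The transversality condition and the adjoint equation give
\[
p(1)=(2\kappa,-\kappa),\qquad p(t,\omega)=\big(2\kappa-\mu_\omega(\{1\}),-\kappa\big)\quad\text{for }t<1 .
\]
The maximality condition means that $p^1+p^2=0$ a.e. Hence it forces $\mu_\omega=\kappa\,\delta_1$ and $p^N(1,\omega)=\kappa$.

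If $\kappa=1$, the control is optimal, and backwards in time the normal component jumps from $2$ to $1$. So the inequality in the first part of \eqref{sign} cannot be replaced by an equality.

If $\kappa=-1$, the control \emph{maximizes} the cost and is not a local minimizer. Nevertheless it satisfies the adjoint equation and the transversality, maximality and complementarity conditions. The product of $\mu_\omega$ with either one-sided value of the normal component is nonnegative, as required in \cite{dPFS2,BBR}. The second part of \eqref{sign} rules this control out.

\begin{rem}
Take $\kappa=-1$ and $\Omega=(0,1)$, and choose sets $\Omega_j$ such that $\mathbf 1_{\Omega_j}\to1/2$ weakly in $L^2(\Omega)$. The measures $\mu^j_\omega=-2\,\mathbf 1_{\Omega_j}(\omega)\,\delta_1$ and the corresponding vectors $p^j$ satisfy \eqref{adj}, \eqref{compl}, \eqref{sign} and the transversality condition. Their weak limit is the pair found above, which violates \eqref{sign}. Thus the adjoint system of Theorem \ref{main} is not weakly closed.
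\end{rem}

\subsection{Example 2}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded open set of measure one, and let $H$ be the space of symmetric $d\times d$ matrices. Let $C=\{\sigma\in H:|\sigma^D|\le1\}$ be the von Mises cylinder, where $\sigma^D$ is the trace free part of $\sigma$. The quasistatic evolution of an elastoplastic element in parallel with a viscous one, with unit material constants, is described by
\[
\dot\sigma\in e(v)-N_C(\sigma),\qquad-\operatorname{div}\big(\sigma+e(v)\big)=u(t),\qquad v(t)\in H^1_0(\Omega;\R^d).
\]
Here $e(v)$ is the symmetric gradient of the velocity, and the load $u(t)$ ranges over an arbitrary set $U\subset L^2(\Omega;\R^d)$.

By Korn's inequality, $e(H^1_0)$ is a closed subspace of $X$. Let $\Pi$ be the orthogonal projection onto it. Then $e(v)=-\Pi\sigma+\mathcal Eu$, where $\mathcal Eu\in e(H_0^1)$ is defined by $(\mathcal Eu,e(\phi))=\int_\Omega u\cdot\phi\,d\omega$ for all $\phi\in H^1_0$. This is \eqref{CP} with $f(\sigma,u)=-\Pi\sigma+\mathcal Eu$, and the operator $A=-\Pi$ is not compact. The assumptions $(H_1)$--$(H_4)$ hold with $\rho=\infty$ and with $g$ equal to $(|\sigma^D|^2-1)/2$, smoothly truncated for large $|\sigma^D|$.

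Let $(\sigma_*,u_*)$ be a local minimizer of a $C^1$ final cost $h$. Define the adjoint velocity $\phi(t)\in H^1_0$ by $e(\phi(t))=\Pi p(t)$. Theorem \ref{main} gives
\[
dp=\big(e(\phi)+\eta\,p^D\big)\,dt+\sigma_*^D\,d\mu_\omega,\qquad p(T)=-\nabla h(\sigma_*(T)),
\]
and $u_*(t)$ maximizes $\int_\Omega u\cdot\phi(t)\,d\omega$ over $U$ for a.e.\ $t$. At almost every material point the adjoint stress $p$ has bounded variation in time, and \eqref{compl}, \eqref{sign} hold with $p^N(t)=\la p(t-),\sigma_*^D(t)\ra$. No regularity of the plastic zone is needed.

\section{Conclusions}
Under $(H_1)$--$(H_5)$, the Maximum Principle for the free endpoint problem holds in normal form for an arbitrary measurable family of interacting sweeping processes with smooth boundaries, together with the sign condition \eqref{sign}. Finite dimensionality, compactness and pointing conditions play no role. Inequality constraints on the endpoint are covered by Remark \ref{ineq}.

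The proof of Proposition \ref{split} uses no property of the maps $D_\omega$ other than \eqref{lipD} and measurability, so it may be useful for other nonsmooth local laws. The existence of $D_\omega$ is essential to our method, however, and directional differentiability may fail at obtuse corners \cite{BC2}. We therefore leave open the case of general corners. We also leave open equality constraints on the endpoint, and models in which a nonlocal operator acts on the normal cone itself, such as the rate independent plasticity of \cite{W}.

\end{document}
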